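# How Many Parameters Can a Credible Interval Miss under Adaptive Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

For adaptively collected data, the Bernstein–von Mises theorem of Du, Nair and Janson makes credible intervals agree asymptotically with Wald intervals, even when neither has correct frequentist coverage. Coverage is still correct on average over the parameter, so a 95% interval can have coverage near zero on at most about 5% of parameter values. We ask whether an adaptive experiment can do that much damage. For linear designs it can. In dimension two, coverage can be made arbitrarily small on a fixed positive fraction of parameters. As the dimension grows, the Wald statistic can be made a nearly deterministic function of the true parameter, so that 5% of parameters are almost never covered and the rest almost always are. Multi-armed bandits behave differently. Over all bandit algorithms, the largest fraction of parameters at which an arm's interval has coverage at most $\gamma$ is $\gamma^{1/\nu+o(1)}$, where $\nu$ is an Ornstein–Uhlenbeck eigenvalue. For 95% intervals, $1/\nu\approx3.79$.

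## 1 Introduction

Clinical trials, recommender systems and controllers often choose each measurement using the outcomes of earlier ones. An analyst who receives such data will commonly report a Wald interval or a Bayesian credible interval. Du, Nair and Janson [7] prove a Bernstein–von Mises (BvM) theorem showing that the two agree in large samples. Their theorem does not need the stability condition of Lai and Wei [13], and without stability both intervals can have the wrong frequentist coverage.

The agreement nevertheless restricts how coverage can fail. A credible interval has exactly nominal coverage on average over its prior, so undercoverage at some parameters must be offset by overcoverage at others. In a simulation of batched Thompson sampling, [7] observe this cancellation, with the errors confined to a neighborhood of the parameters at which two arms tie.

This leaves open how bad the errors can be, and at how many parameters. Averaging alone permits coverage zero on 5% of the parameter space and coverage one on the rest. Can a sampling rule that does not know the parameter produce such a pattern?

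**Contributions.** Section 3 shows that for adaptive linear designs it can, in the limit of large dimension. Already in dimension two, the fraction of parameters with coverage at most $\gamma$ need not shrink as $\gamma\to0$. Section 4 shows that this is impossible for an arm mean in a multi-armed bandit. There we prove a finite-sample bound that holds for every algorithm, and we show that its exponent is sharp. We also obtain a single two-armed rule whose coverage has limit inferior zero at almost every parameter.

**Notation and Terminology.** Fix $\alpha\in(0,1)$. Let $\varphi$ be the standard normal density and $z$ its $1-\alpha/2$ quantile. We write $|A|$ for Lebesgue measure and $\lambda_k(\Sigma)$ for the $k$th largest eigenvalue of $\Sigma$. A *fraction of parameters* is a volume in $Q=[0,1]^p$.

## 2 Background

That Wald intervals have nominal coverage on average after a sequential design goes back to the "very weak expansions" of Woodroofe [16, 17]. These expansions describe integrals of the coverage function against smooth priors. They do not detect the fine-scale oscillations studied here.

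Known failures concern particular parameters or the worst case. Examples include sampling to a foregone conclusion [1], unit roots [13], tied arms [18], and minimax lower bounds for adaptive covariates [14]. Recent work studies the conflict between low regret and stable allocation [6], and the proportion of time for which a conventional interval covers a fixed parameter [10]. To our knowledge, no earlier work determines how large the badly covered set can be.

Our linear designs borrow their mechanism from Eldan's stochastic localization [8]. Klartag [11] steers that process to split a Gaussian into low-dimensional Gaussians centered on a prescribed set. Eldan, Koehler and Zeitouni [9] steer it to preserve the integral of a test function, and our Lemma 2 is a discrete Gaussian version of their argument. The reading of localization as Bayesian updating is due to El Alaoui and Montanari [5]. Our contribution in Section 3 is to use this mechanism to control a Wald statistic while the prior washes out.

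The exponent in Section 4 is Breiman's exponent for square-root boundaries [3], which governs optional stopping aimed at one parameter value. The main work is to show that aiming at a more complicated set cannot improve it. That proof uses a flux-limited diffusion of the type in [4, 15] and an estimate in the style of Aronson and Bénilan [2].

## 3 Coverage on Adaptive Linear Gaussian Data

We use the model of [7] with unit noise variance. In round $j$, a possibly randomized rule chooses $x_j\in\mathbb R^p$ with $\|x_j\|\le1$ from the past data and observes
$$y_j=x_j^\top\beta+\varepsilon_j,\qquad \varepsilon_j\overset{\text{iid}}{\sim}\mathcal N(0,1).$$
An *array* specifies one rule for each horizon $n$. Let $V_n=\sum_{j\le n}x_jx_j^\top$ and let $\hat\beta_n$ be the least squares estimator. The Wald statistic and coverage for the first coordinate are
$$Z_n=\frac{\hat\beta_{n,1}-\beta_1}{\sqrt{(V_n^{-1})_{11}}},\qquad c_n(\beta)=\mathbb P_\beta(|Z_n|\le z),$$
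with $Z_n=0$ if $V_n$ is singular.

Call an array *regular* if, for every $\beta$, both $\lambda_{\min}(V_n)\to\infty$ and $\hat\beta_n\to\beta$ in probability. For $\gamma\in(0,1)$, define
$$\Delta_p(\gamma)=\sup_{\text{regular arrays}}\ \limsup_{n\to\infty}\ \bigl|\{\beta\in Q:c_n(\beta)\le\gamma\}\bigr|.$$
We first record the baseline, which is essentially contained in [7, 17].

**Proposition 1.** *Consider a regular array and a bounded continuous prior density $q$. Let $c_n^q$ be the coverage of the equal-tailed $1-\alpha$ credible interval for $\beta_1$. Then:*

*(i) If $q(\beta)>0$, the total variation distance between the posterior and $\mathcal N(\hat\beta_n,V_n^{-1})$ tends to zero in $\mathbb P_\beta$-probability.*

*(ii) $\int|c_n^q-c_n|\,q\to0$, and $\int_Ac_n\to(1-\alpha)|A|$ whenever $|A|<\infty$.*

*(iii) $\limsup_nc_n(\beta)\ge1-\alpha$ for almost every $\beta$, and $\Delta_p(\gamma)\le\alpha/(1-\gamma)$.*

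The proof is in Appendix C. By (ii), our asymptotic conclusions about fractions of parameters also apply to credible intervals whenever $q>0$ on $Q$. By (iii), a badly covered set of positive volume has to move with $n$. In our constructions it is periodic at scale $n^{-1/2}$.

**Theorem 1.** *For every $p\ge2$ and $\gamma\in(0,1)$, there is a regular array with the following properties:*

*(i) The data are collected in a bounded number of batches. For some $a>0$ and all large $n$, every trajectory satisfies $an\le\lambda_{\min}(V_n)\le\lambda_{\max}(V_n)\le n$.*

*(ii) $\displaystyle\lim_{n\to\infty}\bigl|\{\beta\in Q:c_n(\beta)\le\gamma\}\bigr|\ge\varphi(z)^2/6$.*

The number of batches and the constant $a$ depend on $\gamma$, but the fraction in (ii) does not. The design is a rescaled and replicated version of the following procedure.

> **Algorithm 1: Localizing sampling procedure**
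>
> **Input:** a scale $s$; a $d$-dimensional subvector $\theta$ of $\beta$; bounded periodic functions $f_1,\dots,f_k$ of $\theta$, with $k<d$; an integer $N\ge2$.
>
> 1. Observe once at each of $e_1/s,\dots,e_p/s$.
> 2. Repeat $N$ times. Let $\mathcal N(m,\Sigma)$ be the current flat-prior posterior of $\theta$. Choose $x$ in the span of the top $k+1$ eigenvectors of $\Sigma$ such that, under this posterior,
> $$\operatorname{Var}(x^\top\theta)=N^{-2/3},\qquad\operatorname{Cov}\bigl(f_i(\theta),x^\top\theta\bigr)=0\quad(i\le k).$$
> Observe $x^\top\theta$ with unit noise.
> 3. Choose a linear functional $\xi$ of $\theta-m$ with posterior variance one. Make the observation specified in Lemma 3 with $\epsilon=1/N$, which brings the Wald statistic close to $\xi$.

Theorem 1 is proved in Appendix A.1. We take $f_1$ to be the indicator of a lattice of discs with radius of order $r$. Step 2 collapses the posterior nearly onto a line while holding the mass of the discs at order $r^2$. If the central part of that line passed near the center of a disc, the discs would have mass of order $r$. For small $r$ this is impossible, so a parameter near a disc's center can only lie in the posterior's tails.

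With more nuisance coordinates, the same procedure controls the entire Wald statistic.

**Theorem 2.** *Let $p\ge4$, $d=p-1$, and $g(\beta)=\sqrt{2/d}\,\sum_{i=2}^p\cos\beta_i$. There is a regular array satisfying property (i) of Theorem 1, and a deterministic sequence $\omega_n\asymp\sqrt n$, such that*
$$\lim_{n\to\infty}\int_Q\mathbb E_\beta\bigl(Z_n-g(\omega_n\beta)\bigr)^2\,d\beta\ \le\ \frac{8+6\log^2d}{d}.$$

The proof is in Appendix A.2. The function $g$ has variance one but a Hessian of norm at most $\sqrt{2/d}$. Preserving the posterior means of $g$ and $g^2$ leaves a nearly two-dimensional posterior. On that posterior $g$ is close to a standardized linear functional, which we take as $\xi$.

For large $p$, the estimation error at a typical parameter is therefore almost entirely bias. Independent replications of the experiment produce nearly the same standardized error. The Wald statistic looks normal only when the parameter is varied.

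**Corollary 1.** *For the arrays in Theorem 2, let $\beta$ be uniform on $Q$. As $n\to\infty$ and then $p\to\infty$, the law of $c_n(\beta)$ converges to $\alpha\delta_0+(1-\alpha)\delta_1$. Consequently,*
$$\alpha\le\sup_p\Delta_p(\gamma)\le\frac{\alpha}{1-\gamma},\qquad\text{and}\qquad\lim_{\gamma\downarrow0}\sup_p\Delta_p(\gamma)=\alpha.$$

Among laws on $[0,1]$ with mean $1-\alpha$, this two-point law maximizes the mean of every convex function. So for continuous convex measures of coverage error, no dimension-free guarantee improves on what averaging already gives.

## 4 Coverage on Multi-armed Bandits

In a multi-armed bandit each $x_j$ is a basis vector, and $c_n$ is the coverage of the usual interval for the mean of arm 1. Write $\Delta_p^{\mathrm{MAB}}$ for $\Delta_p$ restricted to such arrays.

For $c>0$, let $\nu(c)$ be the smallest eigenvalue of
$$f''(u)-uf'(u)+\nu f(u)=0,\qquad f(-c)=f(c)=0.\tag{1}$$
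By Sturm–Liouville theory, $\nu(c)$ is positive, continuous and strictly decreasing in $c$. Its eigenfunction $f_c$ is even and positive on $(-c,c)$. Since $(\varphi f_c')'=-\nu\varphi f_c$, it is decreasing on $[0,c]$. For example, $\nu(1)=2$, and the power series for (1) gives $\nu(1.96)\approx0.264$.

**Theorem 3.** *Assume the following conditions:*

*(i) Each $x_j$ belongs to $\{e_1,\dots,e_p\}$.*

*(ii) $0<t<1/\nu(z)$.*

*Then there is a constant $C$, depending only on $t$ and $\alpha$, such that*
$$\frac1{|I|}\int_Ic_n(\beta)^{-t}\,d\beta_1\le C$$
*for every sampling rule, every $n$ and $p$, every $\beta_2,\dots,\beta_p$, and every bounded interval $I$ with $|I|\ge1$.*

The proof is in Appendix A.3. It treats the number of pulls of arm 1 as a stopping time and bounds every weighted average of coverage from below by a submartingale. The submartingale comes from a function $U$ that is a subsolution of the heat equation, while a fractional power of $U$ is transported at bounded speed with its mass conserved.

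**Theorem 4.** *For every $p\ge2$,*
$$\Delta_p^{\mathrm{MAB}}(\gamma)=\gamma^{1/\nu(z)+o(1)}\qquad\text{as }\gamma\downarrow0.$$
*In particular, Theorem 3 fails for every $t>1/\nu(z)$.*

The proof is in Appendix A.4. The matching rule samples arm 1 until its interval excludes a thin neighborhood of a lattice. Repeating this at finer and finer scales removes the dependence on the horizon.

**Corollary 2.** *There is a regular two-armed rule, not depending on $n$, such that $\liminf_nc_n(\beta)=0$ for almost every $\beta$. The same holds for $c_n^q$ under every bounded, continuous, positive prior density $q$.*

Thus asymptotic frequentist validity, in the sense of [7], can fail at almost every parameter while BvM holds at all of them.

## 5 Discussion and Future Work

How much protection nominal average coverage gives depends on which measurements are available. A bandit algorithm can drive an arm's coverage to zero only on a vanishing fraction of parameters. A linear design can do so on a fixed fraction, and in the limit of large dimension it can exhaust the whole error budget $\alpha$.

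Our designs are adversarial, and we make no claim that standard algorithms behave this way. The constants are not optimized, and the bound in Theorem 2 is small only for very large $p$. We have not determined $\lim_{\gamma\downarrow0}\Delta_p(\gamma)$ for fixed $p\ge2$, beyond placing it in $[\varphi(z)^2/6,\alpha]$. Theorem 3 concerns a single arm, and the corresponding question for a difference of arms remains open.

## Appendix A: Main Theorems

A *template of period $T$* is a sampling rule with a fixed number of rounds and covariates bounded by some constant, which may exceed one. Its first $p$ covariates, the *pilot*, are $e_1/s,\dots,e_p/s$. Each later covariate is a Borel function of the round, the current least squares estimate $m$ and the inverse Gram matrix $\Sigma$, and is $T\mathbb Z^p$-periodic in $m$. By Lemmas 2 and 3, both uses of Algorithm 1 below are templates.

Let $Z$ be the template's final Wald statistic and $K_b$ its law under parameter $b$. Under the probability $\bar{\mathbb P}$, the pilot estimate $m_0$ is uniform on $[0,T)^p$, the parameter satisfies $\beta\mid m_0\sim\mathcal N(m_0,s^2I)$, and the later rounds follow the template.

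Let $\mathcal F_j$ be the data after $j$ post-pilot rounds. By conjugacy, $\beta\mid\mathcal F_j$ is normal under $\bar{\mathbb P}$, with the current $m$ and $\Sigma$ as its mean and covariance. Lemma 1 converts statements under $\bar{\mathbb P}$ into statements about regular arrays.

### A.1 Proof of Theorem 1

Put $r=\varphi(z)/4<0.1$. Let $E$ and $B$ be the sets of points in $\mathbb R^2$ within distance $r$ and $2r$ of $\mathbb Z^2$. Run Algorithm 1 with period $1$, $s=1/2$, $\theta=(\beta_1,\beta_2)$, $k=1$ and $f_1=\mathbf 1_B$.

Let $A_j=\bar{\mathbb P}(\theta\in B\mid\mathcal F_j)$. By its Fourier series, a normal density of variance $1/4$ reduced modulo one is at most $\sum_{l\in\mathbb Z}e^{-\pi^2l^2/2}<1.0145$. Hence
$$A_0\le1.03\cdot4\pi r^2<13r^2.$$

After Step 2, write
$$\theta=m+\tau\xi v+\theta^\perp,$$
where $v$ is a top unit eigenvector of $\Sigma$ and $\tau=\sqrt{\lambda_1(\Sigma)}\le1/2$. Given $\mathcal F_N$, the variable $\xi$ is standard normal and independent of $\theta^\perp$. Lemma 2 gives $\bar{\mathbb E}[\|\theta^\perp\|^2\mid\mathcal F_N]\le N^{-1/3}$. Choose the sign of $v$ so that Lemma 3 applies, and use this $\xi$ in Step 3.

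Define $z'>z$ by $\varphi(z')=0.98\,\varphi(z)$. Let $G\in\mathcal F_N$ be the event that, for some $|u|\le z'$, the point $m+\tau uv$ is within $1.05r$ of $\mathbb Z^2$. On $G$, we have $\theta\in B$ whenever $|\xi-u|\le h:=1.8r$ and $\|\theta^\perp\|\le0.05r$.

The identity $\varphi(u+w)+\varphi(u-w)=2\varphi(u)e^{-w^2/2}\cosh(uw)$ gives
$$\int_{u-h}^{u+h}\varphi\ \ge\ 2h\varphi(z')e^{-h^2/2}\ >\ 13.8r^2.$$
Thus for large $N$ we have $A_N\ge13.5r^2$ on $G$. By Lemma 2 and Chebyshev's inequality,
$$\bar{\mathbb P}(G)\le\bar{\mathbb P}(A_N-A_0\ge r^2/2)\le4r^{-4}N^{-1/3}.$$

If $\theta\in E$ and $|Z|\le z$, then one of three events occurs: $G$, or $\|\theta^\perp\|>0.05r$, or $|Z-\xi|>z'-z$. Each has probability tending to zero as $N\to\infty$, the last by Lemma 3. By Lemma 1(ii),
$$\int_Q\mathbf 1_E(b_1,b_2)\,K_b([-z,z])\,db=\bar{\mathbb P}(\theta\in E,\ |Z|\le z)\longrightarrow0.$$

Markov's inequality now shows that $\{b\in Q:K_b([-z,z])\le\gamma\}$ has volume at least $\pi r^2-o(1)=\pi\varphi(z)^2/16-o(1)$. Fix $N$ so that this exceeds $\varphi(z)^2/6$, and apply Lemma 1. ∎

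### A.2 Proof of Theorem 2

Run Algorithm 1 with period $2\pi$, $s^2=\log d$, $\theta=(\beta_2,\dots,\beta_p)$, $k=2$, $f_1=g$ and $f_2=g^2$. Throughout, $o(1)$ refers to $N\to\infty$ with $d$ fixed.

Let $A_j=\bar{\mathbb E}[g\mid\mathcal F_j]$ and $B_j=\bar{\mathbb E}[g^2\mid\mathcal F_j]$. Under the uniform law on a period cell, $g$ has mean zero, variance one and fourth moment $3-3/(2d)$. Convolution with $\mathcal N(0,s^2I)$ multiplies each nonconstant Fourier coefficient by at most $e^{-s^2/2}=d^{-1/2}$. So $\bar{\mathbb E}A_0^2\le1/d$ and $\bar{\mathbb E}(B_0-1)^2\le2/d$. By Lemma 2,
$$\bar{\mathbb E}A_N^2\le\frac1d+o(1),\qquad\bar{\mathbb E}(B_N-1)^2\le\frac2d+o(1).\tag{2}$$

Condition on $\mathcal F_N$, so that $\theta\sim\mathcal N(m,\Sigma)$, and expand $g$ in Hermite polynomials:
$$g=A_N+\tau\xi+g_{\ge2}.$$
Here $\tau\ge0$ and $\xi$ is a unit-variance linear functional of $\theta-m$. If $\tau=0$, take $\xi$ to be the standardized first coordinate of $\theta$. Let $R^2=\bar{\mathbb E}[g_{\ge2}^2\mid\mathcal F_N]$.

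A function $F$ of a standard normal vector, with Hermite components $F_l$, satisfies $\mathbb E\|\nabla^2F\|_{\mathrm F}^2=\sum_ll(l-1)\mathbb EF_l^2$. Since $\|\nabla^2g\|_{\mathrm{op}}^2\le2/d$, Lemma 2 gives
$$R^2\le\frac12\,\bar{\mathbb E}\Bigl[\bigl\|\Sigma^{1/2}\nabla^2g\,\Sigma^{1/2}\bigr\|_{\mathrm F}^2\Bigm|\mathcal F_N\Bigr]\le\frac{\|\Sigma\|_{\mathrm F}^2}{d}\le\frac{2\log^2d}{d}+o(1),\tag{3}$$
where the $o(1)$ term is deterministic.

By orthogonality, $B_N=A_N^2+\tau^2+R^2$. Hence
$$|\tau-1|\le\bigl|\tau-\sqrt{B_N}\bigr|+\bigl|\sqrt{B_N}-1\bigr|\le\sqrt{A_N^2+R^2}+|B_N-1|,$$
and therefore
$$\bar{\mathbb E}[(g-\xi)^2\mid\mathcal F_N]=A_N^2+(\tau-1)^2+R^2\le3A_N^2+3R^2+2(B_N-1)^2.$$
By (2) and (3), $\bar{\mathbb E}(g-\xi)^2\le(7+6\log^2d)/d+o(1)$.

Step 2 does not involve $\beta_1$, so $\beta_1$ and $\xi$ are independent given $\mathcal F_N$. Lemma 3 applies and gives $\bar{\mathbb E}(Z-\xi)^2\le36/N^2$. Fix $N$ so large that $\bar{\mathbb E}(Z-g)^2\le(8+6\log^2d)/d$, and apply Lemma 1. ∎

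### A.3 Proof of Theorem 3

Choose $c<z$ with $t\le1/\nu(c)$, and write $\nu=\nu(c)$ and $\kappa=1+\nu$. Since $c_n\le1$, it suffices to treat the exponent $1/\nu$. Fix $\beta_2,\dots,\beta_p$.

Let $Y_1,Y_2,\dots$ be the successive rewards of arm 1, with running means $\bar Y_k$. Let $\mathcal G_k$ be generated by $Y_1,\dots,Y_k$, all rewards of the other arms, and the rule's randomization. Let $\tau$ be the maximum of $1$ and the number of pulls of arm 1. It is a bounded $(\mathcal G_k)$-stopping time.

Put $I'=I+[-c,c]$ and
$$A=\{|\bar Y_\tau-\beta_1|\le z/\sqrt\tau\},\qquad w(b)=\mathbb P_{\beta_1=b}(A,\ Y_1\in I').$$
Then $w(b)\le c_n(b,\beta_2,\dots,\beta_p)$ and $\int_{\mathbb R}w\le|I'|$.

Let $\mathbb P^m$ be the law under which $Y_1=m$, $\beta_1\sim\mathcal N(m,1)$, and the later rewards are conditionally i.i.d. $\mathcal N(\beta_1,1)$. Under this law,
$$\beta_1\mid\mathcal G_k\sim\mathcal N\Bigl(\bar Y_k,\frac1k\Bigr),\qquad\bar Y_{k+1}\mid\mathcal G_k\sim\mathcal N\Bigl(\bar Y_k,\frac1k-\frac1{k+1}\Bigr).$$

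Take a smooth positive periodic function $\mu$, and let $U$ be given by Lemma 4. By part (a), $U(\bar Y_k,k^{-1/2})$ is a bounded submartingale. Optional stopping and part (b) give
$$U(m,1)\le\mathbb E^mU(\bar Y_\tau,\tau^{-1/2})\le C_0\,\mathbb E^m[\mu(\beta_1)\mathbf 1_A].$$

Integrate over $m\in I'$. Since $\varphi(m-b)$ is symmetric in $m$ and $b$, Fubini's theorem identifies the integral of the right side as $C_0\int\mu w$. Jensen's inequality and part (c) then give
$$C_0\int\mu w\ \ge\ |I'|^{-\nu}\Bigl(\int_{I'}U(m,1)^{1/\kappa}dm\Bigr)^{\kappa}\ \ge\ |I'|^{-\nu}\Bigl(\int_I\mu^{1/\kappa}\Bigr)^{\kappa}.\tag{4}$$

Every bounded measurable $\mu\ge0$ supported in $I$ is a bounded almost-everywhere limit of smooth positive periodic functions with growing periods. Since $w$ is integrable, the outer inequality in (4) extends to such $\mu$.

Take $\mu=(w+\epsilon)^{-\kappa/\nu}\mathbf 1_I$ and put $X=\int_I(w+\epsilon)^{-1/\nu}$. Then $\int\mu w\le X$ and $\int_I\mu^{1/\kappa}=X$. So (4) gives $X\le C_0^{1/\nu}|I'|$. Letting $\epsilon\downarrow0$,
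$$\int_Ic_n^{-1/\nu}\,d\beta_1\le C_0^{1/\nu}(|I|+2c)\le C_0^{1/\nu}(1+2z)|I|.\qquad∎$$

### A.4 Proof of Theorem 4

Theorem 3 and Markov's inequality give $\Delta_p^{\mathrm{MAB}}(\gamma)\le C\gamma^t$ for every $t<1/\nu(z)$.

For the lower bound, fix $z<a<c$ and a large integer $T$. Put
$$D=\log T,\qquad h=\frac{a-z}{2\sqrt T},\qquad E_T=D\mathbb Z+[-h,h].$$
Given an integer $k$, let $b=\sqrt k\beta_1$. For $u\in k^{-1}\mathbb N$, we may write $\sqrt k\,\bar Y_{ku}=b+W_u/u$, where $W$ is a standard Brownian motion.

Pull arm 1 at least $k$ times. Stop at the first grid time $u\in[1,T]$ at which the rescaled interval $[\sqrt k\,\bar Y_{ku}\pm z/\sqrt u]$ is disjoint from $E_T$, or at $u=T$ if there is none. Take $k=\lfloor n/(2T)\rfloor$ and give the remaining rounds to the other arms in turn. Every arm is pulled order $n$ times, so the array is regular by the strong law of large numbers.

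Suppose $b\in E_T$ and $D>2a$. Consider a time $u\in[1,T]$ with $a\sqrt u<|W_u|\le uD/2$. The interval misses the component of $E_T$ containing $b$, because $|W_u|/u>z/\sqrt u+2h$. It misses the other components because $D/2>z+2h$. The coverage is therefore at most
$$\mathbb P\bigl(|W_u|\le a\sqrt u\text{ at all grid times in }[1,T]\bigr)+\mathbb P\Bigl(\sup_{u\ge1}|W_u|/u>D/2\Bigr).\tag{5}$$

By time inversion and reflection, the second term is at most $2e^{-D^2/8}$, which decays faster than any power of $T$. By path continuity, the first term converges as $k\to\infty$ to
$$P_T=\mathbb P\bigl(|W_u|\le a\sqrt u\text{ for all }u\in[1,T]\bigr).$$

On $\{|W_1|<c\}$, stop the process $u^{\nu(c)/2}f_c(W_u/\sqrt u)$ when $|W_u|=c\sqrt u$. By (1) and Itô's formula, it is a bounded nonnegative martingale on $[1,T]$. Hence $T^{\nu(c)/2}f_c(a)P_T\le f_c(0)$.

Thus there is $C'=C'(a,c)$ such that, for all large $T$ and all $k\ge k_0(T)$,
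$$\sqrt k\,\beta_1\in E_T\quad\Longrightarrow\quad c_n(\beta)\le\gamma_T:=C'T^{-\nu(c)/2}.\tag{6}$$
The set $E_T$ has density $(a-z)/(\sqrt T\log T)=\gamma_T^{1/\nu(c)+o(1)}$. Since $\Delta_p^{\mathrm{MAB}}$ is monotone and $\gamma_{T+1}/\gamma_T\to1$, we obtain $\Delta_p^{\mathrm{MAB}}(\gamma)\ge\gamma^{1/\nu(c)+o(1)}$. Letting $c\downarrow z$ completes the proof. ∎

## Appendix B: Technical Lemmas

**Lemma 1 (Replication).** *Every template has the following properties.*

*(i) There is a regular array satisfying Theorem 1(i), and a sequence $\omega_n\asymp\sqrt n$, such that $Z_n$ has law $K_{\omega_n\beta}$ under $\mathbb P_\beta$ for all large $n$.*

*(ii) The map $b\mapsto K_b$ is periodic. If $H(b,u)\ge0$ is measurable and periodic in $b$, the average of $\int H(b,u)K_b(du)$ over a period cell is $\bar{\mathbb E}H(\beta,Z)$.*

*(iii) For every periodic locally integrable $F$, the integral $\int_QF(\omega_n\beta)\,d\beta$ converges to the cell average of $F$.*

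*Proof.* Suppose the template has $J$ rounds and covariate bound $M$. Put $k=\lfloor n/J\rfloor$ and $\omega_n=\sqrt k/M$. When the template requests $x$, observe $k$ times at $x/M$ and report the sum of the responses divided by $\sqrt k$. The reported value has law $\mathcal N(x^\top\omega_n\beta,1)$. Use the zero covariate in leftover rounds.

Let $V$ and $\hat b$ be the template's Gram matrix and estimate at $b=\omega_n\beta$. Then $V_n=\omega_n^2V$ and $\hat\beta_n=\hat b/\omega_n$, so $Z_n=Z$. The pilot ensures $V\succeq s^{-2}I$, and so
$$\mathbb E\|\hat b-b\|^2\le s^4\,\mathbb E\Bigl\|\sum_jx_j\varepsilon_j\Bigr\|^2\le s^4JM^2.$$
This proves (i).

With the noise held fixed, shifting $b$ by a period shifts every estimate by the same vector and leaves the covariates unchanged. So $K_b$ is periodic. Moreover, $H(b,Z)$ depends only on $m_0$ modulo the period, on $b-m_0$, and on the later noise. For $b$ uniform on a cell, these three are independent and have the same laws as under $\bar{\mathbb P}$. This proves (ii).

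For (iii), tile $\omega_nQ$ by period cells. The proportion of cells meeting its boundary tends to zero. ∎

**Lemma 2 (Localization).** *Step 2 of Algorithm 1 can be carried out with bounded covariates that are Borel in $(m,\Sigma)$ and periodic in $m$. At its end, on every trajectory,*
$$\Sigma\preceq s^2I,\qquad\lambda_{k+1}(\Sigma)\le2ds^2N^{-1/3}.$$
*Moreover, for each $i$,*
$$\bar{\mathbb E}\bigl(\bar{\mathbb E}[f_i\mid\mathcal F_N]-\bar{\mathbb E}[f_i\mid\mathcal F_0]\bigr)^2\le\|f_i\|_\infty^2N^{-1/3}.$$

*Proof.* The covariance conditions are $k$ homogeneous linear equations on a space of dimension $k+1$, with coefficients periodic in $m$. A Borel choice of eigenbasis followed by Gaussian elimination selects a nonzero solution. Rescale it so that $x^\top\Sigma x=\eta:=N^{-2/3}$.

The covariance update is
$$\Sigma_{j+1}=\Sigma_j-\frac{\Sigma_jxx^\top\Sigma_j}{1+\eta},\qquad\text{so}\qquad\frac{\Sigma_j}{1+\eta}\preceq\Sigma_{j+1}\preceq\Sigma_j.$$
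In particular, $\Sigma_j\succeq s^2(1+\eta)^{-N}I$, which bounds the covariates.

Since $x$ lies in the span of the top $k+1$ eigenvectors, $\|\Sigma_jx\|^2\ge\eta\lambda_{k+1}(\Sigma_j)\ge\eta\lambda_{k+1}(\Sigma_N)$. Summing the decreases in trace gives $ds^2\ge N\eta\lambda_{k+1}(\Sigma_N)/2$.

Given $\mathcal F_j$, the variables $W=x^\top(\theta-m)/\sqrt\eta$ and $Y=(y-x^\top m)/\sqrt{1+\eta}$ are jointly normal and standardized, with correlation $\varrho\le\sqrt\eta$. Also, $Y$ depends on $\theta$ only through $W$. Expand in orthonormal Hermite polynomials:
$$\bar{\mathbb E}[f_i\mid\mathcal F_j,W]=\sum_la_lh_l(W),\qquad\bar{\mathbb E}[f_i\mid\mathcal F_{j+1}]=\sum_la_l\varrho^lh_l(Y).$$
The choice of $x$ makes $a_1=0$. Each martingale increment therefore has variance at most $\varrho^4\|f_i\|_\infty^2\le\eta^2\|f_i\|_\infty^2$. Sum over the $N$ increments. ∎

**Lemma 3 (The last observation).** *Let the current posterior be $\beta\sim\mathcal N(m,\Sigma)$, and put $\zeta=(m_1-\beta_1)/\sqrt{\Sigma_{11}}$. Let $\xi$ be a unit-variance linear functional of $\beta-m$ with $r=\operatorname{Cov}(\xi,\zeta)\ge0$. For $0<\epsilon\le1/2$, set $a=\max(r,\epsilon)$ and define $x$ by*
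$$x^\top(\beta-m)=\epsilon^{-2}(\zeta-a\xi).$$
*Then $x^\top\Sigma x\le4\epsilon^{-4}$. After one observation at $x$, the Wald statistic satisfies $\mathbb E(Z-\xi)^2\le36\epsilon^2$.*

*Proof.* Norms are in $L^2$ of the current posterior and the new noise. Put $D=\zeta-a\xi$, so that $\|D\|\le2$, which gives the first claim. The centered observation is $Y=\epsilon^{-2}D+\varepsilon$. Write $X'=X-\mathbb E[X\mid Y]$. Then $Z=\zeta'/\|\zeta'\|$ and $\|D'\|\le\|D-\epsilon^2Y\|=\epsilon^2$.

If $r\ge\epsilon$, then $\xi$ is independent of $Y$, so $\xi'=\xi$. Otherwise $|\operatorname{Cov}(\xi,D)|\le\epsilon$ and $\|D\|\ge1/2$, so
$$\|\xi-\xi'\|=\frac{|\operatorname{Cov}(\xi,Y)|}{\|Y\|}\le2\epsilon.$$
In both cases $\|\zeta'/a-\xi\|\le\|\xi'-\xi\|+\|D'\|/a\le3\epsilon$. Normalizing a vector at most doubles its distance from a unit vector, so $\|Z-\xi\|\le6\epsilon$. ∎

**Lemma 4 (A subsolution with a conserved power).** *Fix $0<c<z$ and put $\kappa=1+\nu(c)$. There is a constant $C_0=C_0(c,z)$ with the following property. For every smooth positive periodic $\mu$ on $\mathbb R$, there is a bounded smooth positive function $U$ on $\mathbb R\times[0,1]$ such that:*

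*(a) $U(\cdot,\sigma_2)\le U(\cdot,\sigma_1)*\mathcal N(0,\sigma_2^2-\sigma_1^2)$ whenever $\sigma_1<\sigma_2$.*

*(b) $U(x,\sigma)\le C_0\int_{-z}^z\mu(x+\sigma u)\varphi(u)\,du$ for $\sigma>0$.*

*(c) $\int_{I+[-c,c]}U(x,1)^{1/\kappa}dx\ge\int_I\mu^{1/\kappa}$ for every bounded interval $I$.*

*Proof.* **Construction.** On $(-c,c)$, define
$$L(u)=\bigl(\log(\varphi f_c)\bigr)'(u)=-u+\frac{f_c'(u)}{f_c(u)}.$$
Both $L(u)$ and $L(u)+u$ are odd, and both are nonpositive for $u\ge0$. Together with (1), this gives
$$L'+\kappa=-L\,(L+u)\le0.\tag{7}$$
Also $L(u)\to\mp\infty$ as $u\to\pm c$. So $L$ has an odd, decreasing, real-analytic inverse $G:\mathbb R\to(-c,c)$.

Let $\ell(x,\sigma)$ be the periodic solution of
$$\ell_\sigma+v\ell_x=-\kappa v_x,\qquad v=G(\sigma\ell_x),\qquad\ell(\cdot,0)=\log\mu.\tag{8}$$
To see that it exists, use the time variable $r=\sigma^2/2$. The equation becomes
$$\ell_r=-\kappa G'(\sigma\ell_x)\,\ell_{xx}-\frac{G(\sigma\ell_x)}{\sigma}\,\ell_x.$$
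Because $G$ is odd and analytic, the coefficients are smooth functions of $(r,\ell_x)$ up to $r=0$. The leading coefficient is positive.

We use the classical fact that an equation $\ell_r=A(r,\ell_x)\ell_{xx}+B(r,\ell_x)$ with smooth periodic data has a global smooth periodic solution, provided $A$ and $B$ are bounded together with their derivatives and $\inf A>0$ [12, Chapter V]. Modify our coefficients where $|\ell_x|>\|(\log\mu)'\|_\infty+1$ so that these conditions hold. The maximum principle for $\ell_x$ shows that the modified range is never reached. Thus (8) has a smooth solution on $0\le\sigma\le1$.

Set $U=e^\ell$ and $\rho=U^{1/\kappa}$. Equation (8) says that
$$\rho_\sigma+(v\rho)_x=0,\qquad|v|<c.\tag{9}$$
So $\rho(\cdot,\sigma)$ is obtained by moving the mass $\mu^{1/\kappa}$ a distance of at most $c\sigma$. This proves (c).

**A one-sided gradient bound.** We claim that $y:=1-\sigma v_x\ge0$. Write $\mathcal D=\partial_\sigma+v\partial_x$. Differentiating (8) gives $\mathcal D\ell_x=-v_x\ell_x-\kappa v_{xx}$. Applying $\mathcal D$ to $L(v)=\sigma\ell_x$ then gives
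$$L'(v)\,\mathcal Dv=\ell_xy+\kappa y_x.$$
Since $\mathcal Dv_x=(\mathcal Dv)_x-v_x^2$, it follows that
$$\mathcal Dy=-v_xy-\sigma\,\partial_x\Bigl(\frac{\ell_xy+\kappa y_x}{L'(v)}\Bigr).$$
This is a homogeneous linear equation for $y$ with bounded periodic coefficients. Its second-order coefficient, $-\kappa\sigma/L'(v)$, is nonnegative. Since $y=1$ at $\sigma=0$, the weak maximum principle proves the claim.

**Proof of (a).** Evaluate $L$ and $L'$ at $v$. We have
$$\sigma\ell_x=L,\qquad\sigma^2\ell_{xx}=(1-y)L',\qquad-\sigma\ell_\sigma=\kappa(1-y)+vL.$$
By (7),
$$\frac{\sigma^2U_{xx}-\sigma U_\sigma}{U}=(1-y)(L'+\kappa)+L(L+v)=y\,L(L+v)\ge0.$$
Thus $U_r\le U_{xx}$, and comparison with the heat equation gives (a).

**Proof of (b).** Put $\eta=\min(z-c,c/2)$ and fix $(x,\sigma)$. Suppose $v(x,\sigma)\le0$. Since $v_x\le1/\sigma$, we have $v\le\eta$ on $J=[x,x+\eta\sigma]$, and hence $\sigma\ell_x\ge L(\eta)$ there. It follows that
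$$\rho(\cdot,\sigma)\ge e^{\eta L(\eta)/\kappa}\rho(x,\sigma)\quad\text{on }J.$$
If $v(x,\sigma)\ge0$, the same bound holds on $J=[x-\eta\sigma,x]$ by symmetry.

By (9), the mass on $J$ came from $J+[-c\sigma,c\sigma]$, which is contained in $[x-z\sigma,x+z\sigma]$. Hence
$$\rho(x,\sigma)\le\frac{e^{-\eta L(\eta)/\kappa}}{\eta}\int_{-z}^z\mu(x+\sigma u)^{1/\kappa}\,du.$$
Raise both sides to the power $\kappa$. Jensen's inequality and the bound $\varphi\ge\varphi(z)$ on $[-z,z]$ give (b). ∎

## Appendix C: Auxiliary Results

**Proof of Proposition 1.** The sampling rule cancels from the likelihood. So, as in [7], the posterior is proportional to $q\,d\Gamma_n$, where $\Gamma_n=\mathcal N(\hat\beta_n,V_n^{-1})$. Let $d_n$ be its total variation distance from $\Gamma_n$, with $d_n=1$ if $V_n$ is singular. When $V_n$ is invertible,
$$d_n\le\int\Bigl|\frac{q(b)}{q(\beta)}-1\Bigr|\,\Gamma_n(db).$$
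This tends to zero in probability because the array is regular and $q$ is bounded and continuous. That proves (i).

The posterior mass between a Wald endpoint and the corresponding credible endpoint is at most $d_n$. Hence
$$\int|c_n^q-c_n|\,q\le2\int\mathbb E_\beta[d_n]\,q(\beta)\,d\beta\to0.$$
Since $\int c_n^q\,q=1-\alpha$, we get $\int c_nq\to1-\alpha$. Approximating $\mathbf 1_A/|A|$ in $L^1$ by bounded continuous densities proves (ii).

The reverse Fatou lemma gives $\int_A\limsup_nc_n\ge(1-\alpha)|A|$ for every $A$ of finite measure, which is the first claim of (iii). The second is Markov's inequality applied to $1-c_n$ on $Q$. ∎

**Proof of Corollary 1.** By Lemma 1, the limiting law of $c_n(\beta)$ is that of $K_b([-z,z])$ with $b$ uniform on a period cell. For $h>0$, the cell average of $\bigl|K_b([-z,z])-\mathbf 1\{|g(b)|\le z\}\bigr|$ is at most
$$\frac{\bar{\mathbb E}(Z-g)^2}{h^2}+\bar{\mathbb P}\bigl(\bigl||g|-z\bigr|\le h\bigr).$$
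As $p\to\infty$, the first term vanishes by Appendix A.2, and $g$ converges in law to $\mathcal N(0,1)$ by the central limit theorem. Letting $h\downarrow0$ proves the convergence and the lower bound on $\sup_p\Delta_p$. The upper bound is Proposition 1(iii). ∎

**Proof of Corollary 2.** Fix $a$ and $c$ as in Appendix A.4. Let $(T_j)$ list every sufficiently large integer infinitely often. Starting from $n_0=0$, choose $k_j>\max(n_{j-1},k_0(T_j))$ and put $n_j=2k_jT_j$.

In rounds $n_{j-1}+1,\dots,n_j$, first bring the total count of arm 1 up to $k_j$. Then follow the stopping rule of Appendix A.4 with $(k,T)=(k_j,T_j)$, using all rewards of arm 1 so far. Give the remaining rounds to arm 2. Both counts diverge, so the rule is regular, and (6) holds at each horizon $n_j$.

Fix $T$. Let $S_T$ be the set of $\beta_1$ such that $\sqrt{k_j}\beta_1\in E_T$ for infinitely many $j$ with $T_j=T$. Let $\delta_T>0$ be the density of $E_T$. The reverse Fatou lemma gives $|S_T\cap I|\ge\delta_T|I|$ for every bounded interval $I$. By Lebesgue's density theorem, $S_T$ has full measure. For $\beta_1\in\bigcap_TS_T$, we conclude that $\liminf_nc_n(\beta)\le\inf_T\gamma_T=0$.

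To include credible intervals, run the same construction with $z+1$ in place of $z$. The wider Wald interval contains the original one, and by Proposition 1(i) it contains the credible interval with probability tending to one. ∎
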